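# The Price of Depth in Decentralized Stochastic $K$-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic $K$-level optimization minimizes a loss that depends on a chain of $K$ strongly convex subproblems, all distributed over $N$ workers. The best known guarantee with compressed communication is $O(N^{-1}\delta^{-2}(1-\lambda)^{-4}\epsilon^{-3})$ iterations, with a hidden constant exponential in $K$. We determine the optimal dependence of the sample complexity on $K$. Let $\rho$ be the gain of one level and $\kappa$ the condition number. For small $\epsilon$, the optimal number of samples per worker is $\Theta(\Lambda^4/(N\epsilon^3))$, where $\Lambda=1+\kappa(1+\rho+\dots+\rho^K)\min\{1,\rho\}^{K/2}$. Thus depth is free when $\rho<1$, costs $K^4$ when $\rho=1$, and costs $\rho^{4K}$ when $\rho>1$. The lower bound holds for randomized algorithms with unrestricted communication. Our algorithm attains it on every network and with every contractive compressor, and needs only $\tilde O(\delta^{-1}(1-\lambda)^{-1/2}\epsilon^{-2})$ communication rounds.

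## 1. Introduction

Many learning pipelines pass the solution of one optimization problem to the next, while the data that define these problems stay on separate devices. We study the model of Zhang et al. (2026):

$$
\min_{x}\ F(x)=f_{K+1}(x,y_K^*(x)),\qquad y_k^*(x)=\arg\min_{y_k} f_k(y_k,y_{k-1}^*(x)),\quad k=1,\dots,K, \tag{1}
$$

where $y_0^*(x)=x$ and $f_k=\frac1N\sum_{n=1}^N\mathbb E[f_k^{(n)}(\cdot,\cdot;\xi)]$. Worker $n$ can sample only its own losses. It exchanges $\delta$-compressed messages with its neighbors in a network with spectral gap $1-\lambda$.

Zhang et al. (2026, Theorem 5.1 and Remark 5.3) reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$ in

$$
O\Big(\frac{1}{N\delta^2(1-\lambda)^4\epsilon^3}\Big) \tag{2}
$$

iterations, each with one sample and one compressed exchange per worker. Two questions remain.

- **Computation.** Their step-size conditions (Eq. (58) there) make the constant in (2) grow at least like $256^{3K}$, even when no level amplifies its input. Which part of this growth is necessary?
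- **Communication.** The network and the compressor multiply the whole $\epsilon^{-3}$ term. Can they be removed from it?

The first answer depends on the *gain* $\rho$, the bound on the Lipschitz constant of each response $y_{k-1}\mapsto y_k$. Gains near one are of particular interest. A level that performs one proximal gradient step of length $h$ has gain $1+O(h)$, and the application in Zhang et al. (2026) is built from such steps.

### 1.1. Contribution

- **Upper bound.** We give an algorithm whose leading sample cost per worker is $O(\Lambda^4\Delta/(N\epsilon^3))$, where $\Delta$ bounds the initial gap. This term contains neither $\delta$ nor $\lambda$. The number of rounds falls from (2) to $\tilde O(\delta^{-1}(1-\lambda)^{-1/2}\epsilon^{-2})$, and the assumptions are weaker.
- **Lower bound.** For every $K\ge2$ we prove the matching bound $\Omega(\Lambda^4\Delta/(N\epsilon^3))$, on instances that satisfy the assumptions stated by Zhang et al. (2026).

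The constants in both bounds are independent of $K$ and $\kappa$. The result is a phase transition in depth.

| Gain | Order of the optimal factor $\Lambda^4$ |
|---|---|
| fixed $\rho<1$ | $1+\kappa^4\rho^{2K}$ |
| $\rho=1\pm O(1/K)$ | $\kappa^4K^4$ |
| fixed $\rho>1$ | $\kappa^4\rho^{4K}$ |

## 2. Related Works

Decentralized bilevel optimization is the case $K=1$. Single-loop methods that track a Hessian-inverse-vector product (Dagréou et al., 2022) have been carried over to networks by Zhang et al. (2023), Kong et al. (2024) and Zhu et al. (2024). For general $K$, Yang et al. (2023) communicate Hessian and Jacobian matrices. Zhang et al. (2026) replace these by recursive Hessian-inverse-vector products, which we also use. Wang and Ma (2026) solve deterministic chains on one machine with $\tilde O(K^2\kappa^{2K+2}\epsilon^{-2})$ gradients, with constants that may depend on $K$.

For explicit compositions on one machine, Zhang and Xiao (2021) obtained the rate $\epsilon^{-3}$ with a factor polynomial in $K$ multiplying products of Lipschitz constants. This is the closest earlier upper bound with respect to depth. It does not cover implicit levels or networks and has no matching lower bound. Other compositional results keep the exponent of $\epsilon$ independent of $K$ (Jiang et al., 2022; Gao, 2024).

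The exponent $\epsilon^{-3}$ is optimal already for one level (Arjevani et al., 2023). Recent bilevel lower bounds concern conditioning and first-order oracles (Chen et al., 2026; Gu et al., 2026; Pan and Yang, 2026). We know of none that identifies the dependence on depth in (1). We borrow hidden sequential directions from Carmon et al. (2020), and smooth progress indicators and rare informative samples from Arjevani et al. (2023). As in Pan and Yang (2026), our upper loss reads a scalar lower-level output.

Our averaging routine is not new. It combines public copies (Koloskova et al., 2019), repeated compression (Huang et al., 2022) and accelerated gossip (Liu and Morse, 2011), as in the Ascent-gossip method of Yang et al. (2026). We also use the estimator of Cutkosky and Orabona (2019) and a small-gain argument in the spirit of Nedić et al. (2017).

## 3. Preliminaries

### 3.1. Problem Setup

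Matrix norms are operator norms.

**Assumption 3.1.** For $k\le K$, the global loss satisfies $\nabla_{11}^2f_k\succeq\mu I$ and $\|\nabla_{12}^2f_k\|\le C_J$.

**Assumption 3.2.** For every $n$ and $k\le K$, the sample maps $\nabla f_{K+1}^{(n)}$, $\nabla_1f_k^{(n)}$, $\nabla_{11}^2f_k^{(n)}$ and $\nabla_{12}^2f_k^{(n)}$ are $\ell$-Lipschitz in mean square, jointly in both arguments. Moreover, $\mathbb E\|\nabla_2f_{K+1}^{(n)}(\cdot,\cdot;\xi)\|^2\le\ell^2$.

**Assumption 3.3.** These four maps are unbiased and have variance at most $\ell^2$.

**Assumption 3.4.** The mixing matrix $W$ is symmetric and stochastic. Apart from a simple eigenvalue $1$, its eigenvalues lie in $[-\lambda,\lambda]$, with $\lambda<1$.

**Assumption 3.5.** The compressor satisfies $\|\mathcal C(a)-a\|^2\le(1-\delta)\|a\|^2$, with $\delta\in(0,1]$.

The assumptions of Zhang et al. (2026) imply ours. They also require strong convexity of every sample loss and $\mathbb E\|\nabla_{12}^2f_k^{(n)}(\cdot,\cdot;\xi)\|\le C_J$ on every worker.

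**Samples.** A sample is one draw $\xi=(\xi_1,\dots,\xi_{K+1})$, which is what a worker consumes in one iteration of (2). Different draws are independent. Nothing is assumed about the dependence between the components of one draw; for example, they may be the same data point. Before each draw, an algorithm names a bounded number of points at any levels. It then receives the values and derivatives of the sample losses at those points.

**Notations.** We take $\ell\ge2(\mu+C_J)$ and divide all losses by $\ell$, so that $\ell=1$. To restore units, replace $\epsilon,\Delta$ by $\epsilon/\ell,\Delta/\ell$. Define

$$
\kappa=\frac{\ell}{\mu},\qquad \rho=\frac{C_J}{\mu},\qquad S=\sum_{k=0}^K\rho^k,\qquad \Lambda=1+\kappa S\min\{1,\rho\}^{K/2},
$$

$$
m=\frac{S}{\max\{1,\rho\}^K},\quad R=\kappa\rho^K,\quad L=\kappa RS,\quad L_\star=1+KL,\quad Q=2K\kappa\max\{\rho,\rho^{-1}\}^K .
$$

Then $(\Lambda-1)^2=mL$, and $m=\sum_{k=0}^K\min\{\rho,\rho^{-1}\}^k\le1+\min\{K,1/|\log\rho|\}$.

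We fix an arbitrary $\bar\rho\ge1$ and assume $\rho\in[1/\bar\rho,\bar\rho]$. From now on, the constants in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\asymp$ depend only on $\bar\rho$.

### 3.2. Challenges of Depth

A potential function built from squared errors typically loses a constant factor each time Young's inequality links two adjacent levels. These losses multiply to $C^K$. A sharp analysis can afford only a factor $1+O(1/K)$ per level.

The levels also differ from one another. When $\rho>1$, early levels move slowly but have a large effect on the hypergradient, and late levels behave in the opposite way. We therefore give each level its own momentum parameter.

## 4. Algorithm

### 4.1. Fields and Their Scales

Let $w=(x,y_1,\dots,y_K,z_1,\dots,z_K)$ and $y_0=x$. Write $H_k$ and $J_k$ for $\nabla_{11}^2f_k$ and $\nabla_{12}^2f_k$ at $(y_k,y_{k-1})$. Define $V(w)=(h_0,g_1,\dots,g_K,h_1,\dots,h_K)$ by

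$$
\begin{aligned}
g_k&=\nabla_1f_k(y_k,y_{k-1}), & h_0&=\nabla_1f_{K+1}(x,y_K)+J_1^\top z_1,\\
h_k&=H_kz_k+J_{k+1}^\top z_{k+1}\quad(1\le k<K), & h_K&=H_Kz_K+\nabla_2f_{K+1}(x,y_K).
\end{aligned}
$$

We call these $2K+1$ blocks *fields*. Up to sign, the $z_k$ track the recursive products of Zhang et al. (2026). The local and sample versions of $V$ are $V^{(n)}(w)$ and $V^{(n)}(w;\xi)$. Let $\Pi$ be the projection onto

$$
\mathcal W=\{w:\ \|z_k\|\le R_k\text{ for all }k\},\qquad R_k=\kappa\rho^{K-k}.
$$

Each field $i$ has three scales.

| Field $i$ | Noise $\sigma_i$ | Speed $v_i$ | Influence $c_i$ |
|---|---|---|---|
| $h_0$ | $1+R$ | $1+L$ | $1$ |
| $g_k$ | $1$ | $\rho^k$ | $\kappa\rho^{K-k}+\kappa R\sum_{j=0}^{K-k}\rho^j$ |
| $h_k$, $k\ge1$ | $R_k$ | $L\rho^{-k}$ | $\rho^k$ |

### 4.2. The Level-Tuned Method

Bold letters stack the workers' vectors, with norm $\|\mathbf a\|^2=\frac1N\sum_n\|a^{(n)}\|^2$. A bar denotes their average. The routine $\mathrm{Mix}_\theta$ of Appendix C preserves the average and reduces disagreement and compression error by the factor $\theta$. It keeps public copies $\hat{\mathbf P}$ between calls.

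The diagonal matrix $D_t$ is the identity on the $y$ and $z$ blocks. On the $x$ block it is $0$ for $t<T_0$ and $\eta$ for $t\ge T_0$.

> **Algorithm 1.** Every worker starts from the same $w_0$, with $z_{k,0}=0$. It sets $M_0^{(n)}$ to the mean of $V^{(n)}(w_0;\xi)$ over $\lceil b/N\rceil$ samples, and $P_{-1}^{(n)}=\hat P^{(n)}=O_{-1}^{(n)}=(w_0,0)$.
>
> For $t=0,\dots,T_0+T-1$:
>
> 1. **Track.** Set $O_t^{(n)}=(w_t^{(n)},M_t^{(n)})$ and $\mathbf P_t=\mathrm{Mix}_\theta(\mathbf P_{t-1}+\mathbf O_t-\mathbf O_{t-1})$.
> 2. **Update.** Split $P_t^{(n)}=(w',M')$ and set $w_{t+1}^{(n)}=\Pi(w'-D_tM')$.
> 3. **Estimate.** Let $\hat V$ be the mean of $V^{(n)}(\cdot;\xi)$ over $\lceil b/N\rceil$ fresh samples. For every field $i$, set
> $$M_{i,t+1}^{(n)}=(1-\alpha_i)\big(M_{i,t}^{(n)}-\hat V_i(w_t^{(n)})\big)+\hat V_i(w_{t+1}^{(n)}).$$

Let $\Delta\ge F(x_0)-\inf F$ and $G^2\ge1+\frac1N\sum_n\mathbb E\|V^{(n)}(w_0;\xi)\|^2$. For a sufficiently large constant $A=A(\bar\rho)$, choose

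$$
\eta=\frac1{AL_\star},\quad s=\eta\epsilon,\quad \alpha_i=\frac{sv_i}{\sigma_i},\quad b=\frac{A^2\Lambda^4}{L_\star\epsilon},\quad\theta=Q^{-A},
$$

$$
T=\Big\lceil\frac{16\Delta}{\eta\epsilon^2}\Big\rceil,\quad \beta=\frac s2\min\{1,\rho\}^K,\quad T_0=\Big\lceil\frac2\beta\log\frac{GbQ^A}{s}\Big\rceil. \tag{3}
$$

## 5. Theoretical Analysis

### 5.1. Convergence Rate

**Theorem 5.1.** *Let Assumptions 3.1–3.5 hold. Suppose that $\epsilon\le K^{-3}\kappa^{-2}$ and $\epsilon\log(QG/\epsilon)\le\Delta\min\{1,\rho\}^K$. Then Algorithm 1 with the parameters (3) satisfies*

$$
\frac1T\sum_{t=T_0}^{T_0+T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\epsilon^2 .
$$

*The number of samples per worker and the number of compressed communication rounds are, respectively,*

$$
O\Big(\frac{\Lambda^4\Delta}{N\epsilon^3}+\frac{L_\star\Delta}{\epsilon^2}\Big)
\qquad\text{and}\qquad
O\Big(\frac{L_\star\Delta}{\delta\sqrt{1-\lambda}\,\epsilon^2}\log^2\frac{Q}{1-\lambda}\Big).
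$$

**Theorem 5.2.** *There is $c_0=c_0(\bar\rho)>0$ with the following property. Let $K\ge2$ and $\epsilon\le c_0\min\{\Delta,(\kappa S)^{-2}\}$. Consider any randomized algorithm, with unrestricted communication, in which each worker draws at most $c_0\Lambda^4\Delta/(N\epsilon^3)$ samples. There is a finite-dimensional instance with $F(0)-\inf F\le\Delta$ on which its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$.*

*The instance has identical workers and satisfies Assumptions 3.1–3.3. It also satisfies $\nabla_{11}^2f_k(\cdot,\cdot;\xi)=\mu I$ and $\mathbb E\|\nabla_{12}^2f_k(\cdot,\cdot;\xi)\|\le C_J$.*

*Remark 5.3 (Optimality).* The two sample bounds match whenever both theorems apply and $N\epsilon\le\Lambda^4/L_\star$. For $\rho=1$, the conditions only require $\epsilon$ to be polynomially small in $K$ and $\kappa$. In that case the optimal sample complexity is $\Theta(\kappa^4K^4\Delta/(N\epsilon^3))$, and $L_\star\asymp\kappa^2K^2$.

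*Remark 5.4 (Comparison).* If an iteration allows one sample and one compressed exchange, our iteration count is the sum of the two bounds in Theorem 5.1. The parameter choice behind (2) requires $N\epsilon=O(1)$. In this range, and for fixed problem constants, our count is never of larger order than (2). As $\epsilon\to0$ it is smaller by the factor $\delta^{-2}(1-\lambda)^{-4}$, in addition to the gain in $K$.

*Remark 5.5 (Scope).* Theorem 5.1 also applies to two narrower classes, for which our lower bound is weaker.

- If the components of a sample must be independent, the lower bound loses a factor $O(m)$. At $\rho=1$ this leaves a gap between $K^3$ and $K^4$.
- If $C_J$ must bound the sample Jacobians surely or in mean square, it loses a factor $O(\kappa^2m^2)$. Some proofs in Zhang et al. (2026) use the mean-square form.

Both losses are bounded in $K$ for fixed $\rho\ne1$. We do not claim that the number of rounds is optimal in $K$ or $\kappa$.

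### 5.2. Proof Sketch

For the upper bound, we measure whole trajectories in a time-weighted $L^2$ norm. The triangle inequality then passes from one level to the next with gain $(1+1/K)\rho$. It follows that field $i$ moves $O(v_i)$ times as fast as $x$, and that its estimation error is $O(\sqrt{\sigma_iv_is/b})$. The hypergradient error is governed by $\sum_ic_i\sqrt{\sigma_iv_i}=O(\Lambda^2)$.

For the lower bound, about $m$ levels add the same weak, noisy signal to the state. Another $m$ levels convert the accumulated signal into a slope of $F$. Each group amplifies the signal by a factor $m$, so it may be $m^2$ times weaker and takes $m^4$ times as many samples to find. The algorithm must find $\Theta(\Delta/\epsilon)$ such signals in sequence.

Appendices A–D prove Theorem 5.1, and Appendix E proves Theorem 5.2.

## 6. Conclusion

We determined the sample complexity of decentralized stochastic $K$-level optimization as a function of depth. Exponential growth is necessary only when the levels amplify their inputs, and the growth at unit gain is exactly quartic. The network and the compressor affect only a term of order $\epsilon^{-2}$. The exact power of $K$ at unit gain for the narrower classes in Remark 5.5 remains open.

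## A. Properties of the $K$-Level Problem

By Assumption 3.1, $y_k^*$ is $\rho^k$-Lipschitz. Let $z^*(x)$ solve $h_1=\dots=h_K=0$ at $y=y^*(x)$. Backward induction gives $\|z_k^*\|\le R_k$. By implicit differentiation, $w^*(x)=(x,y^*(x),z^*(x))$ satisfies

$$
V(w^*(x))=(\nabla F(x),0,\dots,0).
$$

For $a=(a_0,\dots,a_K)$, define the linear forms

$$
\begin{aligned}
\Gamma_0(a)&=a_0+a_K+R_1(a_0+a_1),\\
\Gamma_k(a)&=R_k(a_{k-1}+a_k)+R_{k+1}(a_k+a_{k+1})\qquad(1\le k<K),\\
\Gamma_K(a)&=R_K(a_{K-1}+a_K)+a_0+a_K .
\end{aligned}
$$

Since $\rho^kR_k=R\ge\rho^K$, every nonnegative $a$ satisfies

$$
\Gamma_0(a)\lesssim a_0+a_K+R\sum_{j=0}^Ka_j,\qquad \sum_{k=1}^K\rho^k\Gamma_k(a)\lesssim R\sum_{j=0}^Ka_j. \tag{4}
$$

**Lemma A.1.** *For $w,w'\in\mathcal W$, put $a_k=\|y_k-y_k'\|$ and $b_k=\|z_k-z_k'\|$, with $b_0=b_{K+1}=0$. Then*

$$
\|g_k^{(n)}(w;\xi)-g_k^{(n)}(w';\xi)\|_{L^2}\le a_k+a_{k-1},
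$$

$$
\|h_k^{(n)}(w;\xi)-h_k^{(n)}(w';\xi)\|_{L^2}\le\Gamma_k(a)+2b_k+2b_{k+1}.
$$

*On $\mathcal W$, sample field $i$ has variance $O(\sigma_i^2)$. The function $F$ is $O(1+L)$-smooth.*

*Proof.* Assumptions 3.2 and 3.3 show that sample Hessians and Jacobians have root mean square norm at most $2$. Changing first $y$ and then $z$ gives the two inequalities. The variance bound follows from $\|z_k\|\le R_k$.

For smoothness, take $w=w^*(x)$ and $w'=w^*(x')$. Subtracting the equations $h_k=0$ gives $\mu b_k\le\rho\mu b_{k+1}+\Gamma_k(a)$. Hence

$$
\|\nabla F(x)-\nabla F(x')\|\le\Gamma_0(a)+\rho\mu b_1\le\sum_{k=0}^K\rho^k\Gamma_k(a).
$$

Now use (4) and $a_k\le\rho^ka_0$. ∎

**Lemma A.2.** *We have $\sum_ic_iv_i\le4L_\star$ and $\sum_ic_i\sqrt{\sigma_iv_i}\le9\Lambda^2$.*

*Proof.* The first claim follows from $\rho^kc_{g_k}\le2L$ and $c_{h_k}v_{h_k}=L$ for $k\ge1$.

For the second, we use $\sum_{j=0}^Kt^{j/r}\le r\sum_{j=0}^Kt^j$ for $t\in(0,1]$ and integers $r\ge1$. The field $h_0$ contributes at most $1+L\le\Lambda^2$. The fields $h_1,\dots,h_K$ together contribute $K\sqrt{RL}=K\kappa^{3/2}\rho^K\sqrt S$.

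Let $\rho\ge1$. The fields $g_k$ contribute at most $2L\sum_k\rho^{-k/2}\le4mL\le4\Lambda^2$. Since $S\ge K\rho^{K/2}$ and $S\ge\rho^K$, we have $K\rho^K\le S^{3/2}$. Thus $K\sqrt{RL}\le\Lambda^2$.

Let $\rho\le1$, so that $S=m$. The fields $g_k$ contribute at most $2\kappa m\rho^{K/2}+2mL\le4\Lambda^2$. Since $K\rho^{K/4}\le4S$, we have $K\sqrt{RL}\le4(\kappa S\rho^{K/2})^{3/2}\le4\Lambda^2$. ∎

## B. Optimization Errors

Write $\partial a_t=a_{t+1}-a_t$, and set $z_{K+1}=0$.

**Lemma B.1.** *Let $w_0\in\mathcal W$ and $w_{t+1}=\Pi\big(w_t-D_t(V(w_t)+e_t)\big)$, for arbitrary errors $e_t$. Put $p_t=h_0(w_t)+e_{h_0,t}$. Then, for $1\le k\le K$,*

$$
\|\partial y_{k,t+1}\|\le(1-\mu)\|\partial y_{k,t}\|+\mu\rho\|\partial y_{k-1,t}\|+\|\partial e_{g_k,t}\|, \tag{5}
$$

$$
\|\partial z_{k,t+1}\|\le(1-\mu)\|\partial z_{k,t}\|+\mu\rho\|\partial z_{k+1,t}\|+\Gamma_k\big((\|\partial y_{j,t}\|)_j\big)+\|\partial e_{h_k,t}\|. \tag{6}
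$$

*Moreover,*

$$
\|p_t-\nabla F(x_t)\|\lesssim\sum_ic_i\|e_{i,t}\|+\sum_{k=1}^K\big(c_{g_k}\|\partial y_{k,t}\|+c_{h_k}\|\partial z_{k,t}\|\big). \tag{7}
$$

*Proof.* Subtract two consecutive updates. The projection is nonexpansive, every average $\tilde H$ of Hessians $H_k$ satisfies $\|I-\tilde H\|\le1-\mu$, and $\|J_k\|\le\mu\rho$. This gives (5) and (6).

For (7), drop the index $t$ and let $a_k,b_k$ be the block distances between $w$ and $w^*(x)$, so that $a_0=0$. Strong convexity gives $a_k\le\rho a_{k-1}+\kappa\|g_k(w)\|$. Unrolling this recursion,

$$
a_K+R\sum_ka_k\le\sum_kc_{g_k}\|g_k(w)\|\le\sum_kc_{g_k}\big(\|\partial y_k\|+\|e_{g_k}\|\big). \tag{8}
$$

The projection fixes $z_k^*$, so $b_k\le\|\partial z_k\|+\|z_k-z_k^*-h_k(w)-e_{h_k}\|$. Using $h_k(w^*(x))=0$, we obtain

$$
\mu b_k\le\rho\mu b_{k+1}+\Gamma_k(a)+\|\partial z_k\|+\|e_{h_k}\|.
$$

Finally, $\|p-\nabla F(x)\|\le\|e_{h_0}\|+\Gamma_0(a)+\rho\mu b_1$. Unroll the recursion for $b_k$, then apply (4) and (8). ∎

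## C. Consensus and Feedback Errors

Each worker holds a vector $P^{(n)}$ and a public copy $\hat P^{(n)}$ known to its neighbors.

**Lemma C.1.** *For $\theta\le1/2$, there is a routine $\mathrm{Mix}_\theta$ that preserves $\bar P$ and multiplies $\|\mathbf P-\bar P\|+\|\hat{\mathbf P}-\bar P\|$ by at most $\theta$. It uses $O\big(\delta^{-1}(1-\lambda)^{-1/2}\log^2\frac{1}{\theta(1-\lambda)}\big)$ compressed rounds.*

*Proof.* Let $q=1-\sqrt{1-\lambda}$. Let $r$ be the least positive integer with $(2r+1)q^r\le\theta/4$, and put $\tau=\theta/(200r^3)$.

A *refresh* repeats $\hat P^{(n)}\leftarrow\hat P^{(n)}+\mathcal C(P^{(n)}-\hat P^{(n)})$ for $\lceil2\delta^{-1}\log(1/\tau)\rceil$ rounds. It multiplies $\|\hat{\mathbf P}-\mathbf P\|$ by at most $\tau$.

Start from $\mathbf P_{-1}=\mathbf P_0=\mathbf P$. For $j=0,\dots,r-1$, refresh the copies against $\mathbf P_j$ to obtain $\hat{\mathbf P}_j$, and set

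$$
\mathbf P_{j+1}=(1+q^2)\big(\mathbf P_j+\hat{\mathbf P}_j(W-I)\big)-q^2\mathbf P_{j-1}.
$$

End with one more refresh. The average is preserved, and the number of rounds is as stated.

This is the recursion $\mathbf P_{j+1}=(1+q^2)\mathbf P_jW-q^2\mathbf P_{j-1}$ with a perturbation of zero average and norm at most $4\|\hat{\mathbf P}_j-\mathbf P_j\|$. Since $\lambda\le2q/(1+q^2)$, both characteristic roots have modulus $q$ on every nonprincipal eigenspace. The fundamental solution there is bounded by $(j+1)q^j$. If $\Psi$ is the initial value of the quantity in the lemma, then

$$
\|\mathbf P_j-\bar P\|\le(2j+1)q^j\Psi+4j^2\max_{i<j}\|\hat{\mathbf P}_i-\mathbf P_i\| .
$$

Induction on $j\le r$ now gives, in this order,

$$
\|\mathbf P_j-\bar P\|\le4r\Psi,\qquad \|\hat{\mathbf P}_j-\mathbf P_j\|\le9\tau r\Psi,\qquad \|\hat{\mathbf P}_j-\bar P\|\le5r\Psi .
$$

The final value is therefore at most $2(2r+1)q^r\Psi+81\tau r^3\Psi\le\theta\Psi$. ∎

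## D. Proof of Theorem 5.1

Until the final count, implied constants do not depend on $A$. The symbol $\mathsf P$ denotes any quantity bounded by $CQ^{C}$, with $C$ independent of $A$. This covers $K$, $\kappa$, $c_i$, $v_i$, $1/v_i$ and the mean-square Lipschitz constant of $V^{(n)}$ on $\mathcal W$. Since $Q\ge2$, we have $\mathsf PQ^{-A/2}\le1/A$ for large $A$.

The conditions on $\epsilon$, together with $L_\star\le K\Lambda^2$, give

$$
2\beta\le\alpha_i\le1,\qquad\beta\le\frac{\mu}{4K},\qquad\beta T\ge8\log\frac{QG}{\epsilon}\ge1,\qquad b\ge(AK\kappa)^2. \tag{9}
$$

For $\alpha_{h_k}=s\kappa S\le1$, use $\kappa S\le L$ when $\rho\ge1$, and $S\le2K$ otherwise.

### D.1. A Weighted Norm

Put $\omega_t=(1+\beta)^{-2\max\{T_0-t,0\}}$. For a random sequence $a$, define

$$
[a]^2=\frac1T\sum_{t=0}^{T_0+T-1}\omega_t\,\mathbb E\|a_t\|^2,\qquad \iota=\sqrt{\omega_0}\,G\le\frac{s}{bQ^A}.
$$

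All norms below are finite, by induction on $t$. The constant sequence has $[1]^2\le1+1/(\beta T)\le2$.

Write $a_t^+=a_{t+1}$. Because $\omega_{t+1}\le(1+\beta)^2\omega_t$,

$$
[a]^2\le(1+\beta)^2[a^+]^2+\omega_0\mathbb E\|a_0\|^2. \tag{10}
$$

In particular, suppose that $\mathbb E\|a_0\|^2\le G^2$ and $\|a_{t+1}\|\le(1-\tau)\|a_t\|+u_t$, with $\beta<\tau\le1$. Then

$$
[a]\le\frac{1+\beta}{\tau-\beta}\big([u]+\iota\big). \tag{11}
$$

For $\tau=\mu$, this prefactor is at most $(1+1/K)\kappa$ by (9).

### D.2. A Reference Sequence

Define $w_{t+1}=\Pi(\bar w_t-D_t\bar M_t)$. Averages are preserved, so $\bar P_t=(\bar w_t,\bar M_t)$. Since $\Pi$ acts only on $z$, the vectors $w_t$ and $\bar w_t$ agree on the $x$ and $y$ blocks. Lemma B.1 therefore applies with

$$
e_t=\bar M_t-V(w_t)+w_t-\bar w_t .
$$

Let $\psi_t=\|\mathbf P_t-\bar P_t\|+\|\hat{\mathbf P}_t-\bar P_t\|$, evaluated after the call to $\mathrm{Mix}_\theta$. Lemma C.1 and the nonexpansiveness of $\Pi$ give

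$$
\psi_0\le2\theta\|\mathbf M_0\|,\qquad\psi_{t+1}\le\theta\big(\psi_t+2\|\partial\mathbf O_t\|\big),\qquad\|\mathbf w_{t+1}-w_{t+1}\|\le\sqrt2\,\psi_t. \tag{12}
$$

Let $E_t^{(n)}=M_t^{(n)}-V^{(n)}(w_t^{(n)})$ be the local estimation error. Then $\|e_t-\bar E_t\|\le\mathsf P\|\mathbf w_t-w_t\|$. All workers start at $w_0$, so (10) and (12) imply

$$
[\mathbf w-w]+[\mathbf w^+-w^+]+[e-\bar E]+[\partial e-\partial\bar E]\le\mathsf P[\psi]. \tag{13}
$$

The initial terms $\partial w_0$, $\mathbf E_0$ and $\psi_0$ have second moments at most $G^2$. We will bound all errors in terms of

$$
X=s+[\partial x]+U,\qquad U=\kappa\sum_i\frac{[\partial e_i]+\iota}{v_i}+Q^{A/2}[\psi],
$$

and then show that $U\le X/2$.

### D.3. Speeds

Let $Y_k=[\partial y_k]$ and $Z_k=[\partial z_k]$. Applying (11) to (5) and (6) gives

$$
\rho^{-k}Y_k\le\Big(1+\frac1K\Big)\Big(\rho^{-(k-1)}Y_{k-1}+\kappa\frac{[\partial e_{g_k}]+\iota}{v_{g_k}}\Big),
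$$

$$
\rho^kZ_k\le\Big(1+\frac1K\Big)\Big(\rho^{k+1}Z_{k+1}+\kappa\rho^k\Gamma_k(Y)+L\kappa\frac{[\partial e_{h_k}]+\iota}{v_{h_k}}\Big).
$$

Unroll both recursions, using $(1+1/K)^K\le3$, then (4) and $\kappa RS=L$. This yields

$$
Y_k\le3\rho^kX,\qquad Z_k\lesssim L\rho^{-k}X. \tag{14}
$$

### D.4. Gradient Estimation Errors

We have $E_{i,t+1}^{(n)}=(1-\alpha_i)E_{i,t}^{(n)}+\zeta_{i,t}^{(n)}$. The increment $\zeta_{i,t}^{(n)}$ is the conditionally centered version of

$$
(1-\alpha_i)\big(\hat V_i(w_{t+1}^{(n)})-\hat V_i(w_t^{(n)})\big)+\alpha_i\hat V_i(w_{t+1}^{(n)}).
$$

Both points are fixed before the samples are drawn. By Lemma A.1, (13) and (14), the version of this increment with one sample per worker has norm at most

$$
O(v_iX)+\mathsf P[\psi]+O(\alpha_i\sigma_i)\lesssim v_iX.
$$

Here we used $[\psi]\le Q^{-A/2}X$ and $\alpha_i\sigma_i=sv_i$. Independence of the draws gives $[\boldsymbol\zeta_i]\lesssim v_iX$ and $[\bar\zeta_i]\lesssim v_iX/\sqrt b$.

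By orthogonality, $[\bar E_i^+]^2=(1-\alpha_i)^2[\bar E_i]^2+[\bar\zeta_i]^2$. Since $(1+\beta)(1-\alpha_i)\le1-\alpha_i/2$, inequality (10) gives $[\bar E_i]\lesssim([\bar\zeta_i]+\iota)/\sqrt{\alpha_i}$. Also, $[\partial\bar E_i]\le\alpha_i[\bar E_i]+[\bar\zeta_i]$. The same argument applies to $\mathbf E_i$. As $\iota\le v_is/\sqrt b$, we conclude that

$$
[\bar E_i]\lesssim X\sqrt{\frac{\sigma_iv_i}{sb}},\qquad[\partial\bar E_i]\lesssim\frac{v_iX}{\sqrt b},\qquad[\partial\mathbf E_i]\lesssim v_iX. \tag{15}
$$

### D.5. Final Step

Inequalities (13)–(15) imply $[\partial\mathbf O]\le\mathsf PX$. Applying (11) to (12) then gives $[\psi]\le\mathsf PQ^{-A}X$. By (9), (13) and (15),

$$
U\lesssim\frac{K\kappa}{\sqrt b}X+\mathsf PQ^{-A/2}X\lesssim\frac XA .
$$

Thus $U\le X/2$ for large $A$.

Let $\mathsf p^2=\frac1T\sum_{t=T_0}^{T_0+T-1}\mathbb E\|p_t\|^2$. Then $[\partial x]=\eta\mathsf p$, so $X\le2\eta(\epsilon+\mathsf p)$. Combine (7), (13)–(15) and Lemma A.2. Since $sb=A\Lambda^4/L_\star^2$,

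$$
[p-\nabla F(x)]\lesssim\frac{\Lambda^2X}{\sqrt{sb}}+L_\star X\lesssim\frac{\epsilon+\mathsf p}{A}.
$$

Fix $A$ so large that the left side is at most $(\epsilon+\mathsf p)/8$ and $F$ is $\frac1{2\eta}$-smooth. For $t\ge T_0$,

$$
F(x_{t+1})\le F(x_t)-\tfrac34\eta\|p_t\|^2+\eta\|p_t\|\,\|p_t-\nabla F(x_t)\| .
$$

Sum over $t\ge T_0$, recall that $x_{T_0}=x_0$, and apply the Cauchy–Schwarz inequality:

$$
\tfrac34\mathsf p^2-\tfrac18\mathsf p(\epsilon+\mathsf p)\le\frac{\Delta}{\eta T}\le\frac{\epsilon^2}{16}.
$$

Hence $\mathsf p\le\epsilon/2$. The root mean square of $\nabla F(\bar x_t)$ over $t\ge T_0$ is therefore at most $\epsilon/2+3\epsilon/16<\epsilon$.

By (9), $T_0=O(T)$. So there are $O(L_\star\Delta/\epsilon^2)$ iterations, each with $\lceil b/N\rceil$ samples per worker and one call to $\mathrm{Mix}_\theta$. This gives both counts. ∎

## E. Proof of Theorem 5.2

All workers will have the same losses. It therefore suffices to consider one algorithm that sees all the samples.

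Symbols introduced in this appendix are local to it. In particular, $n=\lfloor\Delta/(200\epsilon)\rfloor$ is a number of blocks. Write $x=(x_1,\dots,x_n)$ with $x_j\in\mathbb R^d$. Block $j$ has a hidden unit vector $u_j\in\{\pm d^{-1/2}\}^d$. Put $r_j=\|x_j\|$ and $\alpha_j=\langle u_j,x_j\rangle/r_j$. Call the block *finished* if $r_j>1$ and $\alpha_j>3/4$.

### E.1. The Hard Objective

Let $\omega\le1/2$. Choose smooth functions as follows.

- $\chi$ is nondecreasing, vanishes for $\alpha\le1/8$, and equals $\alpha$ for $\alpha\ge1/4$.
- $\varphi_1$ and $\varphi_2$ vanish at $0$. Their first derivatives lie in $[0,1]$ and their second derivatives are $O(1/\omega)$.
- $\varphi_1'=0$ on $[0,\omega/4]$, and $\varphi_1'=1$ on $[\omega/2,\infty)$.
- $\varphi_2'=\varphi_1'$ on $[0,1]$, and $\varphi_2'=0$ on $[2,\infty)$.

Define

$$
\Phi_j(x_j)=\varphi_1(r_j)-2\chi(\alpha_j)\varphi_2(r_j),\qquad \mathrm{cl}(z)=\frac{z}{\sqrt{1+\|z\|^2/\omega^2}} .
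$$

The function $\Phi_j$ vanishes near $0$, is at least $-4$, and is $O(1/\omega)$-smooth.

**Lemma E.1.** *Let $\tau\in[0,1]$. Suppose that block $j$ is unfinished, and that $r_j\ge\omega$ or $\tau=1$. Then the gradient of $\Phi_j(x_j)-\tau\langle u_j,\mathrm{cl}(x_j)\rangle$ has norm at least $1/10$.*

*Proof.* At $x_j=0$ we have $\tau=1$, and the gradient is $-u_j$. Otherwise drop the index $j$ and write $\langle u,\mathrm{cl}(x)\rangle=\alpha\varphi_3(r)$, with $\varphi_3(r)=r(1+r^2/\omega^2)^{-1/2}$.

We have $0<\varphi_3'\le\varphi_3/r$, and $\varphi_3'\ge1/3$ on $[0,\omega]$. The hypothesis thus gives $\varphi_1'+\tau\varphi_3'\ge1/3$. The radial derivative and the norm of the tangential gradient are

$$
D_r=\varphi_1'-2\chi\varphi_2'-\tau\alpha\varphi_3',\qquad D_\perp=\sqrt{1-\alpha^2}\;\frac{2\chi'\varphi_2+\tau\varphi_3}{r}.
$$

There are four cases.

1. If $\alpha\le1/4$, then $\chi\le1/4$ and $\sqrt{1-\alpha^2}-\alpha\ge1/2$. Hence $D_r+D_\perp\ge(\varphi_1'+\tau\varphi_3')/2\ge1/6$.
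2. If $1/4<\alpha\le3/4$ and $r\le2$, then $(2\varphi_2+\tau\varphi_3)/r\ge1/2$. The first term gives this when $r\ge\omega$, and the second when $r<\omega$. Hence $D_\perp\ge\sqrt7/8$.
3. If $1/4<\alpha\le3/4$ and $r>2$, then $D_r\ge1/4$.
4. If $\alpha>3/4$, then $r\le1$ because the block is unfinished. Hence $D_r\le-(\varphi_1'+\tau\varphi_3')/2\le-1/6$.

In each case the gradient norm is at least $1/(6\sqrt2)>1/10$. ∎

Next we build a smooth indicator of the first unfinished block. Let $\nu_j(x_j)\in[0,1]$ equal $0$ on finished blocks and $1$ whenever $r_j\le1/2$ or $\alpha_j\le1/2$. We take it to be one minus a product of smooth steps in $r_j$ and $\alpha_j$, so its first two derivatives are $O(1)$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Set

$$
\pi_j(x)=\nu_j\,\vartheta(\Sigma_j),\qquad \Sigma_j=\sum_{i<j}\nu_i^2 .
$$

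Only indices with $\Sigma_j<1$ contribute to $\pi$ and its derivatives. Over these indices $\sum_j\nu_j^2\le2$, and each such $\Sigma_j$ has first and second derivatives $O(1)$. By the product rule, $\|\pi\|\le\sqrt2$ and $\|\pi'\|,\|\pi''\|=O(1)$, uniformly in $n$ and $d$.

For $\zeta=(\zeta_1,\dots,\zeta_n)$, define

$$
\mathsf k_\zeta(x)=(\pi_j\zeta_j)_j,\qquad \mathsf l(x)=\big(\pi_j\,\mathrm{cl}(x_j)\big)_j,\qquad \mathcal G(x)=\sum_j\Phi_j(x_j)-\langle\mathsf k_u(x),\mathsf l(x)\rangle .
$$

If the $\zeta_j$ are unit vectors, $\mathsf k_\zeta$ and its first two derivatives are $O(1)$. The map $\mathsf l$ and its first two derivatives are $O(\omega)$, $O(1)$ and $O(1/\omega)$. Also, $\mathcal G(0)-\inf\mathcal G\le5n$.

**Lemma E.2.** *If $\omega$ is below an absolute constant and $\|\nabla\mathcal G(x)\|\le1/20$, then every block is finished.*

*Proof.* We have $\langle\mathsf k_u,\mathsf l\rangle=\sum_j\pi_j^2\langle u_j,\mathrm{cl}(x_j)\rangle$. Differentiating the weights $\pi_j^2$ contributes a vector of norm at most $2\omega\|\pi\|\|\pi'\|<1/20$.

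Lemma E.1 with $\tau=\pi_j^2$ therefore shows that every unfinished block has $r_j<\omega$ and $\pi_j<1$. The first unfinished block would then have $\nu_j=1$ and $\Sigma_j=0$. This gives $\pi_j=1$, a contradiction. ∎

### E.2. Realization by $K$ Levels

A sample is $\xi=(B,\zeta_1,\dots,\zeta_n)$, used at every level. Its parts are independent. The variable $B$ is Bernoulli with mean $\varpi$. Each $\zeta_j\in\{\pm d^{-1/2}\}^d$ has independent coordinates and mean $au_j$.

**Lemma E.3.** *There are $a,\varpi\in(0,1]$, independent of $u$ and $d$, with $\varpi a^2\lesssim\epsilon^2/\Lambda^4$, and an instance that satisfies the conditions of Theorem 5.2 and has $F=40\epsilon\,\mathcal G$.*

*Proof.* Let $c>0$ be a small constant depending on $\bar\rho$. The constant $c_0$ is chosen after $c$.

**The case $\Lambda\ge2$.** Put

$$
q=\max\Big\{1,\Big\lfloor\tfrac12\min\{K,1/|\log\rho|\}\Big\rfloor\Big\},\qquad\bar\gamma=\max\{1,\rho\}^K .
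$$

Then $2q\le K$, $\rho^q\asymp1$, $q\asymp m$ and $q\bar\gamma\asymp S$.

Levels $1,\dots,q$ are *writing* levels. The *reading* levels are $K-q+1,\dots,K$ if $\rho\ge1$, and $q+1,\dots,2q$ otherwise. Let $\rho_k=\rho/(1+1/q)$ on these $2q$ levels and $\rho_k=\rho$ elsewhere. Put $\gamma_k=\rho_1\cdots\rho_k$ and $\gamma_0=1$. Since $(1+1/q)^{2q}\le e^2$, we have $\gamma_k\asymp\rho^k$. In particular, $\gamma_k\asymp1$ on writing levels and $\gamma_k\asymp\bar\gamma$ on reading levels. Set

$$
\omega=\frac{c}{\kappa q\bar\gamma},\qquad\varpi=\frac1{(\kappa q)^2},\qquad a=\frac{40\epsilon}{c^2\kappa q\bar\gamma\gamma_K}.
$$

Then $\varpi a^2\asymp\epsilon^2/(mL)^2\asymp\epsilon^2/\Lambda^4$. The condition $\Lambda\ge2$ implies $\rho^K\ge(\kappa S)^{-2}$. For small $c_0$, we therefore have $a\le\omega$ and $\epsilon\le c\,\omega$.

Each lower-level variable is a triple $(x,v,o)\in\mathbb R^{nd}\times\mathbb R^{nd}\times\mathbb R$, and we identify $y_0$ with $(x,0,0)$. Let $\mathsf c(v)=\vartheta(\|v\|^2/\omega^2)\,v$. This map obeys the same three bounds as $\mathsf l$ and is the identity for $\|v\|\le\omega/2$. Define

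$$
\Psi_k(x,v,o;\xi)=
\begin{cases}
\big(0,\ \tfrac{cB}{q\varpi}\,\mathsf k_\zeta(x),\ 0\big)&\text{on writing levels},\\[2pt]
\big(0,\ 0,\ c\kappa\bar\gamma\,\langle\mathsf c(v),\mathsf l(x)\rangle\big)&\text{on reading levels},\\[2pt]
0&\text{elsewhere}.
\end{cases}
$$

With $\phi_k(y;\xi)=\rho_ky+\gamma_k\Psi_k(y/\gamma_{k-1};\xi)$, the losses are

$$
f_k(y,y';\xi)=\frac\mu2\|y\|^2-\mu\langle y,\phi_k(y';\xi)\rangle,\qquad f_{K+1}(x,y)=40\epsilon\sum_j\Phi_j(x_j)-o(y),
$$

where $o(y)$ is the last coordinate of $y$.

*The assumptions hold.* Clearly $\nabla_{11}^2f_k=\mu I$. The Jacobian is $-\mu\rho_k(I+\Psi_k')$, and its derivative is $-\mu\rho_k\Psi_k''/\gamma_{k-1}$.

- On writing levels, $\Psi_k$ and its first two derivatives are uniformly $O(cB/(q\varpi))$. This bound has mean $O(c/q)$ and root mean square $O(c\kappa)$.
- On reading levels there is no noise. We have $\|\Psi_k'\|\lesssim c\kappa\bar\gamma\omega\le c/q$ and $\|\Psi_k''\|\lesssim c\kappa\bar\gamma$.

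For small $c$, it follows that $\mathbb E\|\nabla_{12}^2f_k\|\le\mu\rho_k(1+1/q)=C_J$ on both kinds of level. The remaining levels have Jacobian norm $C_J$.

All standard deviations, and the mean-square Lipschitz constants of the Jacobians, are $O(c)$. The mean-square Lipschitz constant of $\nabla_1f_k$ is at most $\mu+C_J+O(c)\le1$. Finally, $\|\nabla_2f_{K+1}\|=1$, and $f_{K+1}$ is $O(\epsilon/\omega)=O(c)$-smooth.

*The objective is $40\epsilon\,\mathcal G$.* The vectors $\tilde y_k=y_k^*(x)/\gamma_k$ satisfy $\tilde y_k=\tilde y_{k-1}+\mathbb E\Psi_k(\tilde y_{k-1};\xi)$. Their first component is always $x$. After the writing levels, the second component is $ca\,\mathsf k_u(x)$, which has norm at most $\omega/2$. Each reading level then adds $c^2\kappa\bar\gamma a\langle\mathsf k_u,\mathsf l\rangle$ to the third component. Hence $o(y_K^*)=40\epsilon\langle\mathsf k_u,\mathsf l\rangle$, as required.

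**The case $\Lambda<2$.** Take $\phi_k(y)=\rho y$, $\omega=c$, $\varpi=1$ and $a=40\epsilon/c^2$. Put the noise in the upper loss:

$$
f_{K+1}(x,y;\xi)=40\epsilon\sum_j\Phi_j(x_j)-c^2\langle\mathsf k_\zeta(x),\mathsf l(x)\rangle .
$$

For small $c_0$, its sample smoothness and its gradient noise are $O(c)$. Its mean is $40\epsilon\,\mathcal G$.

In both cases, $F(0)-\inf F\le200n\epsilon\le\Delta$. ∎

### E.3. Counting Samples

Draw $u_1,\dots,u_n$ independently and uniformly. Suppose that the algorithm uses $T\le n/(1024\varpi a^2)$ samples in total, with at most $p$ points for each. Treat its output as a point named in round $T+1$.

A point *hits* block $j$ if $x_j\ne0$ and $\alpha_j\ge1/8$. For a lower-level query, $x$ means the first component of the second argument. This condition is unaffected by the rescaling by $\gamma_{k-1}$.

Near a point that does not hit $j$, we have $\nu_j=1$ and $\Phi_j=\varphi_1(r_j)$. This has two consequences.

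1. Given the sample, the answer at that point does not depend on $u_j$.
2. For all $i>j$, $\pi_i$ vanishes near that point, so the answer does not depend on $\zeta_i$.

Let $t_j$ be the first round in which block $j$ is hit. Say that round $t$ *exposes* $j$ if $B_t=1$ and $t\ge t_i$ for all $i<j$. By the second fact, only such rounds can reveal anything about $\zeta_j$. Put $n_0=\lfloor1/(256a^2)\rfloor$.

**Lemma E.4.** *The probability that block $j$ is hit, and that at most $n_0$ rounds before $t_j$ expose it, is at most $(pT+1)e^{-d/512}$.*

*Proof.* Condition on the algorithm's coins, all $B_t$, and all $u_i$ and draws of $\zeta_i$ with $i\ne j$. Whether a round exposes $j$ is decided before its $\zeta_j$ is inspected. We may therefore read the exposed values in order from an i.i.d. list. Let $Z$ consist of the first $n_0$ entries.

Simulate the algorithm with $\nu_j$ replaced by $1$ and $\Phi_j$ by $\varphi_1(r_j)$, and stop when entry $n_0+1$ is requested. The simulation names at most $pT+1$ points, each a function of $Z$ alone. On the event in the lemma, it names the same points as the real run through round $t_j$. One of its points therefore hits $j$.

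Fix one such function of $Z$. Under a reference law in which $Z$ is uniform and independent of $u_j$, Hoeffding's inequality bounds the probability of a hit by $e^{-d/128}$. The likelihood ratio of the true law of $(u_j,Z)$ to this reference law has second moment $(1+a^2)^{n_0d}\le e^{d/256}$. By the Cauchy–Schwarz inequality, the true probability is at most $e^{-d/512}$. A union bound completes the proof. ∎

Choose $d$ so that $n(pT+1)e^{-d/512}\le1/4$. Suppose that none of the events in Lemma E.4 occurs and that every block of the output is finished. Then every block is hit, and $t_1<\dots<t_n$. With $t_0=1$, each interval $[t_{j-1},t_j)$ contains more than $n_0$ rounds with $B_t=1$. Therefore

$$
\sum_{t\le T}B_t\ge\frac{n}{256a^2}.
$$

By Markov's inequality, this has probability at most $256a^2\varpi T/n\le1/4$.

So with probability at least $1/2$ the output has an unfinished block. Lemma E.2 then gives $\|\nabla F(\hat x)\|>2\epsilon$. For some fixed $u$, it follows that $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$. By Lemma E.3,

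$$
\frac{n}{1024\varpi a^2}\gtrsim\frac{\Lambda^4\Delta}{\epsilon^3}.
$$

Dividing this budget among $N$ workers proves Theorem 5.2. ∎

The variants in Remark 5.5 use the same construction. Only $q\asymp m$ levels are noisy, so one draw with independent components can be simulated by $q$ of our samples. Taking $\varpi=1$ makes every sample Jacobian at most $C_J$ in norm, and divides the bound by $(\kappa q)^2$.
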